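# Staircases, Rectangles, and the Value of Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm need not record the same covariates for every individual. I ask what shape a dataset should have when the firm learns the effects of many independent covariates in order to predict. The efficient shape is a staircase, in which each record contains every shorter one, and its cost has a closed form. The loss from insisting on a complete table, or rectangle, is bounded by universal constants. When all covariates are available at prediction, a rectangle matches any dataset with no more observations and at most $(1+\sqrt5)/2$ times as many entries. With the same number of entries, it attains four fifths of the value. Both constants are sharp. Covariates that arrive only after prediction can make rectangles arbitrarily more expensive. Without such covariates, returns to scale diminish for every shape, yet two samples that record different covariates can be complements.

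JEL Classification: C55, C83, D24, D83.

Keywords: value of data, prediction, missing data, survey design, returns to scale.

## 1 Introduction

Suppose an insurer can afford a million entries of data on its customers. It could record a thousand characteristics of a thousand customers. It could divide a long questionnaire into modules and give each customer one module. Or it could ask many customers a few questions and some of them many more. The three datasets cost the same and differ in shape. Which predicts best, and how much is at stake?

Colla Rizzi (2026) provides a model in which to ask. A Bayesian firm learns the weights of many independent covariates, and each covariate that it records removes noise from the estimates of the other weights. Every training sample in that paper is a *rectangle*: a number of individuals, its scale, times a common list of covariates, its scope. Yet the spillover between two covariates operates only in records that contain both. The model therefore gives a reason to care about how entries are arranged, which a comparison of rectangles cannot address. I let the firm record any set of entries.

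**Staircases.** Two forces govern the choice. Covariates with more signal deserve more observations, which favors uneven coverage. Spillovers favor putting entries in the same record. A *staircase*, in which records are nested, accommodates both. Whatever a dataset teaches the firm about each weight, a staircase teaches it the same with no more entries of any covariate (Theorem 2). The ranking is thus independent of prices.

**The price of a rectangle.** The main result measures what a firm gives up by choosing only a sample size and a list of covariates (Theorem 3). If every covariate is available at prediction, any dataset is matched by a rectangle with no more observations and at most $\phi\approx1.618$ times as many entries, where $\phi$ is the golden ratio. Without any additional entries, a rectangle attains at least $4/5$ of the value. The bounds hold for every budget and every distribution of signal across covariates, and neither can be improved.

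**Post-prediction covariates.** Some covariates appear in past records but are unavailable when the firm predicts. They break both bounds. Let $\Lambda$ be the firm's prediction error divided by its validation error, which is the error it would make if it could use these covariates. The worst-case cost of a rectangle, relative to the dataset that it matches, lies between $\Lambda$ and $\phi\Lambda$ (Theorem 4). Two error rates therefore bound how much a firm saves by departing from a rectangle.

**Returns to data.** Without post-prediction covariates, scaling up a dataset of any shape has diminishing returns (Theorem 5). For a rectangle, this makes observations substitutes. For other shapes it does not: two small samples are complements when the covariates that only one of them records carry enough signal (Proposition 1).

**Related literature.** The model, the notions of learning noise and post-prediction covariates, and the rectangular cases of Theorems 1 and 5 are due to Colla Rizzi (2026). The fixed point in Theorem 1 is a form of the equation for random matrices with a variance profile (Hachem et al. 2007), which Bigot et al. (2024) apply to ridge regression for a given profile. I include a proof because the noise here comes from unrecorded entries and depends on the unknown weights. The contribution is the comparison across shapes.

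Survey statisticians have long left entries unrecorded by design (Raghunathan and Grizzle 1995; Chipperfield and Steel 2011). Closest in spirit, Rhemtulla et al. (2016) compare such designs with complete samples that have the same number of entries, in specific models with a fixed number of parameters. Carneiro et al. (2020) choose a sample size and a list of covariates for an experiment, and Mareis (2026) mixes complete and partial records in a model with three variables. Risebrow and Berrett (2026) obtain minimax rates for regression with missing covariates. Their effective sample size weights records by inverse noise, as precision does below, but here noise also depends on what the firm has learned. To my knowledge, sharp bounds on the loss from rectangles are new.

The argument for staircases is related to the optimality of chains for submodular costs (Lovász 1983) and to the matching of complementary inputs (Kremer 1993). The proof of Theorem 3 starts from the classical water-filling allocation; Belitser (2016) studies the allocation of a precision budget in a minimax problem. Yu and Cioffi (2006) bound the loss of channel capacity from replacing water-filling with a constant allocation on a subset. I make the same replacement for squared error, with noise that depends on the allocation.

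**Roadmap.** Section 2 sets out the model, and Section 3 computes the value of every shape. Section 4 shows that staircases are efficient, Section 5 compares them with rectangles, and Section 6 studies returns to data. Proofs are in the Appendix.

## 2 Model

### 2.1 Data-Generating Process

The primitives follow Colla Rizzi (2026). Individual $i=0,1,\dots,N$ has target variable
$$y_i=\sum_{k=1}^K\beta_kx_{ik},\qquad \beta_k\sim\mathcal N(0,1),\qquad x_{ik}\sim\mathcal N(0,\omega_k/K),$$
where all weights and covariates are independent. The *signals* $\omega_k$ are known and average one. The firm predicts $y_0$ under quadratic loss.

There are three kinds of covariates. Those in $S$ are available at prediction. Those in $P$, the *post-prediction covariates*, can be recorded only for the training individuals $1,\dots,N$. The rest are never observed and carry a share $\varepsilon>0$ of total signal. Write $U\equiv S\cup P$. Signals in $U$ are positive.

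### 2.2 Datasets and Their Value

A *dataset* is any set of entries $M\subseteq\{1,\dots,N\}\times U$, chosen before the data are drawn. The firm observes $y_1,\dots,y_N$, the entries $x_{ik}$ with $(i,k)\in M$, and $x_{0k}$ for $k\in S$.

The *value* $V(M)$ is one minus the lowest expected loss that the firm can achieve. The *validation error* is the lowest expected loss when the firm also observes $x_{0k}$ for $k\in P$.

## 3 The Value of a Shape

**Shapes.** Draw each entry as a square of side $1/K$. A dataset becomes a region of the plane, and the signals become a step function. It is convenient to allow all regions. From now on, $U=S\cup P$ is a subset of the line with finite length, and $\omega:U\to(0,\infty)$ is bounded, with $\varepsilon\equiv1-\int_U\omega>0$. All sets and functions are measurable.

A *shape* of *scale* $n$ is a set $M\subseteq[0,n]\times U$. Its *size* is its area $|M|$. Write
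$$A_i\equiv\{u:(i,u)\in M\},\qquad I_u\equiv\{i:(i,u)\in M\}$$
for the record of individual $i$ and the individuals for whom covariate $u$ is recorded. The *coverage* of $u$ is $|I_u|$. A *rectangle* is a shape $[0,n]\times A$. The *staircase* with heights $h$ is $\{(i,u):0\le i\le h(u)\}$.

**Noise and precision.** A covariate of signal $\omega$ whose weight is learned at precision $t$ contributes the *learned signal*
$$g(\omega,t)\equiv\frac{\omega^2t}{1+\omega t}.$$
In a general shape, each record has its own noise $E(i)$ and each weight has its own precision $\tau(u)$. Noise is the variance that the recorded covariates fail to explain, and precision adds up inverse noise over the records that contain the covariate:
$$\tau(u)=\int_{I_u}\frac{di}{E(i)},\qquad E(i)=1-\int_{A_i}\gamma(u)\,du,\qquad \gamma(u)\equiv g\big(\omega(u),\tau(u)\big).\tag{1}$$
Define
$$\mathcal V(M)\equiv\int_S\gamma,\qquad E^\star(M)\equiv1-\int_U\gamma .$$

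**Theorem 1 (Value of a shape).**

*(i) System (1) has a unique solution with $E$ valued in $[\varepsilon,1]$. Enlarging $M$ weakly raises every precision.*

*(ii) Fix $\bar\omega,\bar n,\varepsilon_0>0$. There is a constant $C$ such that every finite dataset with signals at most $\bar\omega$, $N\le\bar nK$ and $\varepsilon\ge\varepsilon_0$ has value within $C/\sqrt K$ of $\mathcal V(M)$ and validation error within $C/\sqrt K$ of $E^\star(M)$.*

*(iii) For shapes in a common bounded region and uniformly bounded signals, $\mathcal V$ and $E^\star$ are continuous under $L^1$ convergence of $\mathbf 1_M$, $\omega\mathbf 1_S$ and $\omega\mathbf 1_P$.*

Stretching both axes by a common factor and dividing signals by that factor leaves value unchanged, so the length of $U$ is a normalization. By parts (ii) and (iii), every shape is then the limit of finite datasets, and its value is the limit of their values. The results below are exact for $\mathcal V$ and describe finite datasets as $K\to\infty$.

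In a rectangle $[0,n]\times A$, all recorded covariates share one precision $t$, and (1) reduces to
$$n=t\Big(1-\int_Ag(\omega,t)\Big).\tag{2}$$

## 4 Staircases

System (1) gives precision only implicitly. The inverse problem, finding the cheapest shape with given precisions, has an explicit solution.

**Theorem 2 (Staircases are efficient).** *Let $\tau\ge0$ be bounded on $U$, let $\gamma\equiv g(\omega,\tau)$, and define*
$$h(u)\equiv\tau(u)-\int_U\gamma(v)\min\{\tau(u),\tau(v)\}\,dv.\tag{3}$$

*(i) The staircase with heights $h$ has precision $\tau$.*

*(ii) Every shape with precision $\tau$ has $|I_u|\ge h(u)$ for every $u$. Its scale and size are therefore at least those of the staircase.*

*(iii) The sizes are equal if and only if the shape is nested: for almost every pair $(u,v)$, one of $I_u$ and $I_v$ contains the other up to a null set.*

Without spillovers, precision $\tau(u)$ would require coverage $\tau(u)$. The integral in (3) is the coverage that the other covariates save. Covariate $v$ helps only where it is recorded together with $u$, and a staircase maximizes this overlap for all pairs at once. At any positive prices for entries, a shape that is not nested is strictly more expensive than necessary.

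**Corollary 1 (The value of overlap).** *Fix a bounded coverage $c(u)$ for every covariate, and let $\mathcal V_0\equiv\int_Sg(\omega,c)$.*

*(i) Among shapes with this coverage, the staircase gives every weight the highest precision.*

*(ii) Without post-prediction covariates, the value $\mathcal V$ of each such shape satisfies*
$$\frac{\mathcal V}{1+\mathcal V}\le\mathcal V_0\le\mathcal V.$$
*Rearranging entries at fixed coverage can at most double value, and the factor two is sharp.*

Suppose that users withhold covariates for reasons unrelated to their data. Given the number who withhold each covariate, the firm is best off when refusals are concentrated among the same users. Rates of consent alone therefore do not determine the value of its data.

## 5 The Price of a Rectangle

### 5.1 Covariates Available at Prediction

Let $\phi\equiv(1+\sqrt5)/2$.

**Theorem 3 (Rectangles).** *Suppose that there are no post-prediction covariates. For every shape $M$ of scale $n$:*

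*(i) some rectangle of scale at most $n$ and size at most $\phi|M|$ has value $\mathcal V(M)$;*

*(ii) some rectangle of size at most $|M|$ has value at least $\tfrac45\mathcal V(M)$.*

*Neither constant can be improved, even when signal takes only two values.*

In both parts, the rectangle records the covariates whose signal is highest. By part (i), a firm that pays one price per observation and another per entry overspends by at most 62 percent if it restricts itself to rectangles. Scale and scope thus describe its opportunities up to a known factor, provided that it can choose which covariates to record.

The worst cases combine a few strong covariates with many weak ones. The firm would like to learn the strong weights well and to spread the remaining entries thinly over the weak ones. A rectangle forces one precision $t$ on both groups. A low $t$ leaves part of the strong signal unlearned, and a high $t$ runs into diminishing returns on the weak covariates.

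In the example for part (i), the staircase spends $m$ on the strong group and $b>m$ on the weak group, and in the limit a rectangle of equal value costs $b+bt+m/t$. The best $t$ gives the cost ratio $(b+2\sqrt{bm})/(b+m)$, whose maximum is $\phi$.

Part (ii) involves a further difficulty. A rectangle that learns less also faces more noise, which magnifies its loss. The proof shows that when spillovers are strong enough for this to matter, the weak covariates cannot be numerous enough to produce the worst case.

### 5.2 Post-Prediction Covariates

Write
$$\Lambda(M)\equiv\frac{1-\mathcal V(M)}{E^\star(M)}\ge1$$
for the ratio of prediction error to validation error. It equals one without post-prediction covariates.

**Theorem 4 (Rectangles with post-prediction covariates).**

*(i) Every shape $M$ of scale $n$ has the same value as some rectangle of scale at most $\Lambda(M)n$ and size at most $\phi\Lambda(M)|M|$.*

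*Moreover, fix any $\Lambda_0>1$ and allow rectangles to include post-prediction covariates. Each of the following holds along some sequence of signal profiles and staircases $M$ with $\Lambda(M)\to\Lambda_0$:*

*(ii) every rectangle with value at least $\mathcal V(M)$ has size at least $(\Lambda_0-o(1))|M|$;*

*(iii) every rectangle of size at most $|M|$ has value at most $\big(\frac{\Lambda_0}{2\Lambda_0-1}+o(1)\big)\mathcal V(M)$.*

The cost of a rectangle therefore has no universal bound, and the guarantee of $4/5$ fails once $\Lambda_0>4/3$.

The staircases have three steps. A large sample records a few strong covariates. A subsample adds the post-prediction covariates, so that the firm learns their weights. A still smaller subsample adds many weak covariates, whose weights the firm can now learn against low noise. A rectangle cannot do all of this. If it is tall enough to learn the strong weights, it cannot afford the post-prediction covariates.

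## 6 Returns to Data

For $\lambda>0$, let $\lambda M\equiv\{(\lambda i,u):(i,u)\in M\}$. This shape has $\lambda$ times as many records of every kind.

**Theorem 5 (Returns to scale).** *For every shape with $|M|>0$, validation error $E^\star(\lambda M)$ is strictly decreasing and strictly convex in $\lambda$. Without post-prediction covariates, $\mathcal V(\lambda M)$ is therefore strictly concave.*

Consider a dataset without post-prediction covariates that consists of finitely many kinds of records, at scales $n_j$. Theorem 5 gives $\sum_jn_j\,\partial\mathcal V/\partial n_j<\mathcal V$. The firm can thus pay every record its marginal product, as Colla Rizzi (2026) shows for rectangles.

The conclusion changes for holders of whole samples. For a set $B\subseteq S$, define its squared signal and, if $|B|>0$, its critical mass:
$$Q(B)\equiv\int_B\omega^2,\qquad\kappa(B)\equiv\frac{\int_B\omega^3}{Q(B)}-Q(B).$$
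Let $\mathcal V(n_1,n_2)$ be the value of recording $A\subseteq S$ for a sample of scale $n_1$ and $B\subseteq S$ for a separate sample of scale $n_2$, where $|A\cap B|>0$.

**Proposition 1 (Complementary samples).** *As $n_1,n_2\to0$,*
$$\frac{\mathcal V(n_1,n_2)-\mathcal V(n_1,0)-\mathcal V(0,n_2)}{n_1n_2}\longrightarrow Q(A\cap B)\big[Q(A\triangle B)-2\kappa(A\cap B)\big].$$

Two small samples are complements if the squared signal of the covariates that they do not share exceeds twice the critical mass of those that they do. Each sample teaches the firm the shared weights, which lowers the noise on the covariates specific to the other. The two marginal contributions then sum to more than the value of the combined data. The threshold $\kappa$ is the one that Colla Rizzi (2026) finds for post-prediction covariates, although here every covariate is available at prediction.

## 7 Conclusion

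What shape should a dataset have? It should be a staircase, because nesting records makes the most of every spillover. When the firm can use all its covariates at prediction, a rectangle costs at most 62 percent more or delivers at most 20 percent less. When post-prediction covariates carry much of the signal, the saving from a staircase can be arbitrarily large.

The results assume independent covariates and a dataset fixed in advance, and the bounds on rectangles count all entries equally. With post-prediction covariates, I determine the worst-case cost only up to the factor $\phi$, and I do not determine the worst-case share of value.

## Appendix: Proofs

Write $\psi(\omega,t)\equiv\omega/(1+\omega t)=\omega-g(\omega,t)$. Then $g_t=\psi^2$, $g_{tt}=-2\psi^3$ and $t\psi\le1$. Direct calculation gives
$$g(\omega,t)-g(\omega_0,t)=(\omega-\omega_0)\Big[1-\frac1{(1+\omega t)(1+\omega_0t)}\Big].\tag{4}$$

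### A Proofs for Section 3

**Proof of Theorem 1.** *(i).* Let $d(i)\equiv1-\int_{A_i}\omega\ge\varepsilon$. For $E$ valued in $[\varepsilon,1]$, let $\tau_E(u)\equiv\int_{I_u}di/E(i)$ and
$$\Psi(E)(i)\equiv1-\int_{A_i}g(\omega,\tau_E)=d(i)+\int_{A_i}\psi(\omega,\tau_E)\in[\varepsilon,1].$$
Solutions of (1) are fixed points of $\Psi$.

Join two such functions by the path $E_s=E_0^{1-s}E_1^s$, and let $\Delta\equiv\sup|\ln E_1-\ln E_0|$. Along the path, $|\partial_s\tau|\le\Delta\tau$, so $|\partial_s\psi|\le\Delta\psi$ and
$$|\partial_s\Psi|\le\Delta(\Psi-d)\le\Delta(1-\varepsilon)\Psi.$$
Hence $\Psi$ is a contraction of modulus $1-\varepsilon$ in the sup distance between logarithms, and it has a unique fixed point.

The map is increasing in $E$ and decreasing in $M$. Iterating from $E\equiv1$ shows that enlarging $M$ weakly lowers $E$ and so weakly raises $\tau$.

*(ii).* Constants depend only on $\bar\omega,\bar n,\varepsilon_0$, and it suffices to treat large $K$. Let $M_{ik}$ indicate $(i,k)\in M$. Let $X$ be the $N\times K$ matrix with entries $M_{ik}x_{ik}$, rows $\zeta_i^\top$ and columns $\xi_k$. Let $m\equiv\mathbb E[\beta\mid X,y]$. The target individual's covariates are independent of $(\beta,X,y)$, so the best predictor is $\sum_{k\in S}x_{0k}m_k$ and
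$$V(M)=\frac1K\sum_{k\in S}\omega_k\big(1-\mathbb E(\beta_k-m_k)^2\big).\tag{5}$$
One minus validation error is the same sum over $U$.

*Step 1: the noise variances can be treated as known.* Given $(\beta,X)$, the $y_i$ are independent Gaussians with means $\zeta_i^\top\beta$ and variances
$$s_i\equiv\frac1K\sum_k(1-M_{ik})\omega_k\beta_k^2 .$$
Let $d_i\equiv\mathbb Es_i\in[\varepsilon,1]$ and $D\equiv\operatorname{diag}(d_i)$. Write $\mathbb P$ for the law of $(\beta,X,y)$, and $\mathbb Q$ for the law with $d_i$ in place of $s_i$. Since $r-1-\ln r\le(r-1)^2/r$, their relative entropy satisfies
$$\mathrm{KL}(\mathbb P\Vert\mathbb Q)\le\frac12\sum_i\mathbb E\frac{(s_i-d_i)^2}{d_is_i}.$$
Independence of the weights gives $\mathbb E(s_i-d_i)^4\le C/K^2$. The number $J$ of never-observed covariates with signal at least $\varepsilon/2$ is at least $\varepsilon K/(2\bar\omega)$. Thus $s_i$ is at least $\varepsilon/(2K)$ times a $\chi^2_J$ variable, and $\mathbb Es_i^{-2}\le C$. By the Cauchy–Schwarz inequality, $\mathrm{KL}(\mathbb P\Vert\mathbb Q)\le CN/K\le C$.

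Under $\mathbb Q$, the posterior of $\beta$ is Gaussian with covariance $\Sigma\equiv(I+X^\top D^{-1}X)^{-1}\preceq I$ and mean $\tilde m\equiv\Sigma X^\top D^{-1}y$. Apply the variational inequality
$$\mathrm{KL}(\mu\Vert\nu)\ge\mathbb E_\mu f-\ln\mathbb E_\nu e^f$$
to the two posteriors, with $f(\beta)=(m-\tilde m)^\top(\beta-\tilde m)$. Their relative entropy is at least $\frac12\|m-\tilde m\|^2$. The chain rule for relative entropy then gives $\mathbb E\|m-\tilde m\|^2\le C$.

Given $X$, the pair $(\beta,y)$ has the same second moments under both laws, and $\tilde m$ is linear in $y$. Therefore
$$\mathbb E\Sigma_{kk}=\mathbb E(\beta_k-\tilde m_k)^2=\mathbb E(\beta_k-m_k)^2+\mathbb E(m_k-\tilde m_k)^2 .$$
Replacing $\mathbb E(\beta_k-m_k)^2$ by $\mathbb E\Sigma_{kk}$ changes (5) by at most $C/K$.

*Step 2: the posterior variances nearly solve (1).* Let $R\equiv(D+XX^\top)^{-1}$. Let $R^{(k)}$ omit column $k$ of $X$, and let $\Sigma^{(i)}$ omit observation $i$. Schur complements give
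$$\Sigma_{kk}=\frac1{1+\xi_k^\top R^{(k)}\xi_k},\qquad R_{ii}=\frac1{d_i+\zeta_i^\top\Sigma^{(i)}\zeta_i}.$$
In each quadratic form, the Gaussian vector is independent of the matrix, whose norm is at most $1/\varepsilon$. Given the matrix, the form has variance at most $C/K$. Its mean is $K^{-1}\operatorname{tr}(BR^{(k)})$ or $K^{-1}\operatorname{tr}(B\Sigma^{(i)})$, for a deterministic diagonal $B$ with entries in $[0,\bar\omega]$.

Deleting a column changes $R$, and deleting a row changes $\Sigma$, by a matrix of rank at most one and norm at most $1/\varepsilon$. These normalized traces therefore change by at most $C/K$. By the Efron–Stein inequality (Boucheron et al. 2013), applied to the independent columns or rows, their variances are at most $C/K$.

Define
$$\hat\tau_k\equiv\frac1K\sum_iM_{ik}\mathbb ER_{ii},\qquad\hat E_i\equiv d_i+\frac1K\sum_kM_{ik}\omega_k\mathbb E\Sigma_{kk}\in[\varepsilon,1].$$
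The two denominators above are within $C/\sqrt K$, in $L^2$, of $1+\omega_k\hat\tau_k$ and $\hat E_i$, and they are bounded away from zero. Hence, uniformly in $i$ and $k$,
$$\mathbb E\Sigma_{kk}=\frac1{1+\omega_k\hat\tau_k}+O(K^{-1/2}),\qquad\mathbb ER_{ii}=\frac1{\hat E_i}+O(K^{-1/2}).$$
So $\hat E=\Psi(\hat E)+O(K^{-1/2})$. By the contraction in (i), $\hat E$ and then $\hat\tau$ are uniformly within $O(K^{-1/2})$ of the solution of (1). Substituting in (5), and in the corresponding sum over $U$, proves (ii).

*(iii).* Extend signals by zero outside $U$, and iterate $\Psi$ from $E\equiv1$. Since $g$ is Lipschitz on bounded subsets of $[0,\infty)^2$, each iterate and its precision are $L^1$-continuous in $(\mathbf 1_M,\omega)$. The iterates approach the fixed point at a geometric rate, uniformly while $\varepsilon$ stays away from zero. The solution is therefore $L^1$-continuous, and so are $\mathcal V$ and $E^\star$. ∎

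### B Proofs for Section 4

**Proof of Theorem 2.** *(i).* Let $e(t)\equiv1-\int_{\{\tau\ge t\}}\gamma\in[\varepsilon,1]$ and $H(t)\equiv\int_0^te$. Then $H$ is strictly increasing, and $H(\tau(u))=h(u)$ by Fubini's theorem. In the staircase, individual $i=H(t)$ has the record $\{\tau\ge t\}$. Setting $E(H(t))=e(t)$ satisfies the equation for noise in (1). The change of variables $i=H(t)$ gives $\int_0^{h(u)}di/E(i)=\tau(u)$, which is the equation for precision.

*(ii) and (iii).* Take a shape with precision $\tau$ and noise $E$. Let $\mu$ be the measure $di/E(i)$, so that $\mu(I_u)=\tau(u)$. By (1),
$$|I_u|=\int_{I_u}E\,d\mu=\tau(u)-\int_U\gamma(v)\,\mu(I_u\cap I_v)\,dv .$$
Subtracting (3),
$$|I_u|-h(u)=\int_U\gamma(v)\big[\min\{\mu(I_u),\mu(I_v)\}-\mu(I_u\cap I_v)\big]dv\ge0 .$$
The scale is at least $|I_u|$, and hence at least $h(u)$, for every $u$. The bracket vanishes exactly when $I_u$ and $I_v$ are nested up to a null set, and $\gamma(v)=0$ only if $I_v$ is null. Integrating over $u$ gives (iii). ∎

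**Proof of Corollary 1.** *(i).* Let a shape with coverage $c$ have precision $\tau$. By Theorem 2, the staircase with heights $c$ contains a staircase with precision $\tau$. Apply Theorem 1(i).

*(ii).* Since $1-\mathcal V\le E(i)\le1$, we have $(1-\mathcal V)\tau\le c\le\tau$. The second inequality gives $\mathcal V_0\le\mathcal V$.

Let $x\equiv\gamma/\omega$ and $f(x)\equiv(1-\mathcal V)x/(1-\mathcal Vx)$. The first inequality gives $g(\omega,c)\ge\omega f(x)$. The function $f$ is convex on $[0,1]$, with $f(0)=0$. Apply Jensen's inequality to the measure $\omega\,du$, completed by a mass $\varepsilon$ at $x=0$:
$$\mathcal V_0\ge f(\mathcal V)=\frac{\mathcal V}{1+\mathcal V}.$$
All values at this coverage thus lie in $[\mathcal V_0,2\mathcal V_0]$.

For sharpness, let $\omega=c=1$ on a set of length $1-\varepsilon$. By (2), the rectangle has value $1-\sqrt\varepsilon$. Now divide the covariates into $J$ equal groups and record each on separate individuals. Noise is at least $1-1/J$, so value tends to $(1-\varepsilon)/2$ as $J\to\infty$. Let $\varepsilon\to0$. ∎

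### C Proofs for Section 5

Since $E^\star\le E(i)\le1$, every shape of scale $n$ satisfies
$$E^\star\int_U\tau\le|M|\le\int_U\tau,\qquad n\ge E^\star\sup\tau.\tag{6}$$
I first compare allocations of *total precision* $\int\tau$. Three facts are used.

*Water-filling.* For $k>0$ and a cap $\bar\tau\in(0,\infty]$, the number $\tau^\circ\equiv\min\{\bar\tau,(k-1/\omega)_+\}$ maximizes $g(\omega,t)-t/k^2$ over $0\le t\le\bar\tau$. Hence, for every profile $0\le\tau\le\bar\tau$,
$$\int_Sg(\omega,\tau^\circ)-\int_Sg(\omega,\tau)\ge\frac1{k^2}\int_S(\tau^\circ-\tau).\tag{7}$$

*Units.* We have $g(k\omega,t/k)=k\,g(\omega,t)$. The next two lemmas place no bound on total signal, so this identity lets me set $k=1$.

*Fractional selection.* For $\pi:S\to[0,1]$, let $A$ be a set of length $\int\pi$ that collects the highest signals. Since $g$ increases in $\omega$, $\int_Ag(\omega,t)\ge\int\pi\,g(\omega,t)$.

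**Lemma 1.** *Let $\tau:S\to[0,\bar\tau]$, with $\bar\tau<\infty$ and $T\equiv\int_S\tau>0$. There are $t\le\bar\tau$ and $A\subseteq S$ with $t|A|\le\phi T$ and $\int_Ag(\omega,t)\ge\int_Sg(\omega,\tau)$.*

*Proof.* If $\phi T\ge\bar\tau|S|$, take $t=\bar\tau$ and $A=S$. Otherwise, by continuity, choose $k$ with $\int\tau^\circ=T$. By (7), it suffices to treat $\tau=\tau^\circ$. Set $k=1$ and remove from $S$ the covariates with $\omega\le1$, which receive no precision. Now $\omega>1$ and $\tau=\min\{\bar\tau,1-1/\omega\}$ on $S$. Let $t_0\equiv\phi T/|S|$. If $t_0\ge\bar\tau$, again take $t=\bar\tau$ and $A=S$. So assume $t_0<\bar\tau$.

*Step 1: for every $t\ge1/\phi$,*
$$g(\omega,t)+\frac{\phi\tau-t}{1+t}\ge g(\omega,\tau).\tag{8}$$
As functions of $\tau\in[0,1-1/\omega]$, the right side has slope at least one and the left side has slope $\phi/(1+t)\le1$, because $1+1/\phi=\phi$. It suffices to check $\tau=1-1/\omega$, where the right side is $\omega-1$. By (4) with $\omega_0=1$, the left side minus the right side is then
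$$\frac{\omega-1}{1+t}\Big[\frac\phi\omega-\frac1{1+\omega t}\Big],$$
which is nonnegative because $\phi t\ge1$.

*Step 2: the choice of $t$ and $A$.* If $t_0\ge1/\phi$, take $t=t_0$ and $A=S$, and integrate (8).

Otherwise take $t\equiv\min\{\bar\tau,1/\phi\}>t_0$ and $\pi_0\equiv\min\{1,\phi\tau/t\}$. Since $t\int\pi_0\le\phi T<t|S|$, there is $\pi$ between $\pi_0$ and $1$ with $t\int\pi=\phi T$. We have $t\int(\pi-\pi_0)=\int(\phi\tau-t)_+$ and $g(\omega,t)\ge t/(1+t)$, so
$$\int\pi\,g(\omega,t)\ge\int\Big[\pi_0\,g(\omega,t)+\frac{(\phi\tau-t)_+}{1+t}\Big].$$
The integrand is at least $g(\omega,\tau)$ in each of three cases.

- If $\tau>t$, then $t<\bar\tau$, so $t=1/\phi$ and (8) applies.
- If $t/\phi\le\tau\le t$, then $\pi_0=1$ and $g(\omega,t)\ge g(\omega,\tau)$.
- If $\tau<t/\phi$, the cap is slack, so $g(\omega,\tau)=\omega\tau$. The integrand is $\omega\tau\cdot\phi\omega/(1+\omega t)$, and $1+\omega t\le\omega(1+1/\phi)=\phi\omega$.

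Fractional selection gives the set $A$. ∎

**Lemma 2.** *Let $\omega>1$ be bounded on $S$, and let $\langle\cdot\rangle$ denote the average over $S$. Put*
$$v\equiv\langle\omega-1\rangle,\qquad\theta\equiv\frac5{5+v},\qquad b\equiv\theta\,\langle1-1/\omega\rangle .$$
*There are $t>0$ and $\pi:S\to[0,1]$ with $t\langle\pi\rangle=b$ and $\langle\pi\,g(\omega,t)\rangle\ge4v/5$.*

*Proof.* Write $z\equiv\omega-1$.

*Case 1: $v\ge15$.* Take $t=\theta$ and $\pi=1-1/\omega$. Then $\pi g(\omega,t)=z-z/(1+\theta+\theta z)$, which is convex in $z$. By Jensen's inequality, its average is at least $v(5+5v)/(10+6v)$. This is at least $4v/5$ because $v\ge15$.

*Case 2: $v<15$.* Now $1/4<\theta<1$. Choose $p\in(1/2,1)$ such that
$$r\equiv\frac{p^2}\theta=1-\theta+(1-p)^2 .$$
Such a $p$ exists: the left side minus the right side is $(1-\theta)(1-4\theta)/(4\theta)<0$ at $p=1/2$ and is positive at $p=1$. Let
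$$\rho\equiv1-\frac{(1-p)^2}{1+r}=\frac{2-\theta}{1+r}.$$

If $b\ge r$, take $\omega_0=1$, $t=b$ and $\pi=1$. If $b<r$, let $\omega_0\ge1$ be a point at which the increasing line $w\mapsto bw/r$ crosses the survival function of signal:
$$\langle\mathbf 1_{\omega>\omega_0}\rangle\le b\omega_0/r\le\langle\mathbf 1_{\omega\ge\omega_0}\rangle .$$
Take $t=r/\omega_0$. Let $\pi$ be one above $\omega_0$ and zero below, and choose its value at $\omega_0$ so that $t\langle\pi\rangle=b$.

In both cases $r'\equiv\omega_0t\ge r$, with equality if $\omega_0>1$, and $\langle\pi g(\omega,t)\rangle=\langle\Phi(\omega)\rangle$, where
$$\Phi(\omega)\equiv\big(g(\omega,t)-g(\omega_0,t)\big)_++\frac{\theta\omega_0^2}{1+r'}\Big(1-\frac1\omega\Big).$$
I claim that, for all $\omega\ge1$,
$$\Phi(\omega)-\rho z\ge-\frac{(1-\theta)^2}{\theta(1+r)}.\tag{9}$$
At $\omega=1$, the left side is zero. For $1<\omega\le\omega_0$, we have $r'=r$ and $\Phi(\omega)\ge\theta z(1+z)/(1+r)$. The left side is then at least $[\theta z^2-2(1-\theta)z]/(1+r)$, and minimizing over $z$ gives (9).

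For $\omega>\omega_0$, put $q\equiv\omega t$. By (4),
$$\frac{\Phi(\omega)-\Phi(\omega_0)}{\omega-\omega_0}=1-\frac1{1+r'}\Big[\frac1{1+q}-\frac{\theta r'}q\Big].$$
The Cauchy–Schwarz inequality gives $1/(1+q)\le(1-p)^2+p^2/q$, and $\theta r'\ge p^2$. The bracket is therefore at most $(1-p)^2$, and the slope is at least $\rho$. This extends (9) from $\omega_0$ to every $\omega>\omega_0$.

Average (9) and use $(1-\theta)/\theta=v/5$:
$$\langle\Phi(\omega)\rangle\ge\frac v{1+r}\Big[2-\theta-\frac{1-\theta}5\Big]=\frac{4v}5\cdot\frac{9/4-\theta}{1+r}.$$
Since $p>1/2$, $1+r=2-\theta+(1-p)^2<9/4-\theta$. ∎

**Proof of Theorems 3(i) and 4(i).** Assume $\mathcal V\equiv\mathcal V(M)>0$, since otherwise the empty rectangle suffices. Apply Lemma 1 to the precision of $M$ on $S$, with $\bar\tau=\sup_S\tau$. Lower $t$ until $\int_Ag(\omega,t)=\mathcal V$. By (2) and (6), the rectangle on $A$ with this precision has scale
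$$t(1-\mathcal V)\le\bar\tau(1-\mathcal V)\le\Lambda(M)\,n$$
and size
$$(1-\mathcal V)\,t|A|\le(1-\mathcal V)\,\phi\int_S\tau\le\phi\Lambda(M)|M| .$$
Without post-prediction covariates, $\Lambda(M)=1$. ∎

**Proof of Theorem 3(ii).** Again assume $\mathcal V>0$. Water-filling without a cap has value $\int_S(\omega-1/k)_+$. Since $\mathcal V<\int_S\omega$, we can choose $k$ so that this equals $\mathcal V$. By (7) and (6),
$$T^\circ\equiv\int\tau^\circ\le\int\tau\le\frac{|M|}{1-\mathcal V}.$$
Let $S_1\equiv\{\omega>1/k\}$. Then $\mathcal V+|S_1|/k=\int_{S_1}\omega<1$.

Apply Lemma 2 to the signal $k\omega$ on $S_1$. There $v=k\mathcal V/|S_1|>\mathcal V/(1-\mathcal V)$, so
$$\theta<\frac{1-\mathcal V}{1-\frac45\mathcal V}.$$
In the original units, the lemma and fractional selection give $t$ and $A$ with $t|A|=\theta T^\circ$ and $\int_Ag(\omega,t)\ge\frac45\mathcal V$. Lower $t$ until the value is exactly $\frac45\mathcal V$. By (2), the rectangle has size at most $(1-\frac45\mathcal V)\theta T^\circ\le|M|$. ∎

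**Proof of sharpness in Theorem 3.** Each example has two groups of covariates. Fix its parameters, multiply the lengths of both groups by $\delta$, and let $\delta\to0$. Total signal is then $O(\delta)$, so by (6) the size of every shape equals its total precision up to a factor $1+O(\delta)$. By Theorem 2, every precision profile is attained by a staircase. By concavity of $g$ in $t$, raising precision by a factor raises value by at most that factor. It therefore suffices to compare total precisions. Lengths, values and total precisions below are per unit of $\delta$.

*The constant $\phi$.* Take length $1$ with signal $w>1$ and length $L$ with signal $1$. Give the groups precisions $1$ and $\phi^2/L$. Total precision is $1+\phi^2$. Value is at least $w-1+b$, where $b\equiv\phi^2/(1+\phi^2/L)>1$ for large $L$.

A rectangle with $|A|<1$ has value below $w$, which falls short. One with $|A|\ge1$, precision $t$ and total precision $T'$ has value at most
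$$w-\frac1{t+1/w}+\frac{T'-t}{1+t}.$$
To reach $w-1+b$, it needs
$$T'\ge b(1+t)+\frac{1-1/w}{t+1/w}\ge b\Big(1-\frac1w\Big)+2\sqrt{b\Big(1-\frac1w\Big)} .$$
As $w,L\to\infty$, the bound tends to $\phi^2+2\phi=\phi(1+\phi^2)$.

*The constant $4/5$.* Take length $2$ with signal $4$ and length $L$ with signal $1$. Give the groups precisions $3/4$ and $9/L$. Total precision is $21/2$, and value tends to $15$ as $L\to\infty$.

A rectangle with $|A|<2$ has value below $8$. One with $|A|\ge2$, precision $t$ and total precision at most $21/2$ has value at most
$$\frac{32t}{1+4t}+\frac{21/2-2t}{1+t}=12-\frac{3(4t-1)^2}{2(1+t)(1+4t)}\le12 .\qquad∎$$

**Proof of Theorem 4(ii) and (iii).** Fix $a>0$, let $\sigma\equiv1-1/\Lambda_0$, and let $\eta\to0$. Consider three groups, and the staircase with the precisions in the last column.

| Group | Length | Signal | Precision |
|---|---|---|---|
| Strong covariates | $\eta^6$ | $a$ | $1/\eta$ |
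| Post-prediction covariates | $\eta^3$ | $\sigma/\eta^3$ | $\eta^2$ |
| Weak covariates | $1$ | $\eta$ | $\eta^4$ |

Total signal tends to $\sigma$, so $\varepsilon\to1/\Lambda_0$. The staircase has value $(a+1+o(1))\eta^6$ and $E^\star\to1/\Lambda_0$, so $\Lambda(M)\to\Lambda_0$. By (3), each of the first two groups takes area at most $\eta^5$. The weak group has the lowest precision and takes area $\eta^4E^\star$. Hence $|M|=(1+o(1))\eta^4/\Lambda_0$.

Take any rectangle of size at most $x|M|$, for a fixed $x$, with covariates $A$ and precision $t$. Its noise is at least $\varepsilon$, so $t|A|\le(x+o(1))\eta^4$. Its weak covariates contribute at most $\eta^2t|A|$ to value.

- If $t\le\sqrt\eta$, the strong covariates contribute $o(\eta^6)$, so value is at most $(x+o(1))\eta^6$.
- If $t>\sqrt\eta$, then $|A|=O(\eta^{7/2})$, and the covariates in $A$ carry total signal $O(\sqrt\eta)$. Noise is $1-o(1)$, so $t|A|\le(x/\Lambda_0+o(1))\eta^4$. Value is at most $(a+x/\Lambda_0+o(1))\eta^6$.

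Uniformly over these rectangles, the share of the staircase's value that they attain is at most
$$\frac{\max\{x,\ a+x/\Lambda_0\}}{a+1}+o(1).$$
With $a=\Lambda_0$, the fraction is below one for every $x<\Lambda_0$, which proves (ii). With $a=1-1/\Lambda_0$ and $x=1$, it equals $\Lambda_0/(2\Lambda_0-1)$, which proves (iii). ∎

### D Proofs for Section 6

**Proof of Theorem 5.** For $\lambda M$, system (1) holds on $M$ with $\tau(u)=\lambda\int_{I_u}di/E(i)$. Since $M$ is arbitrary, it suffices to sign derivatives at $\lambda=1$, which I denote by primes. Write $\psi\equiv\psi(\omega,\tau)$. Define a positive operator on bounded functions by
$$(Lf)(u)\equiv\int_{I_u}\frac1{E(i)^2}\Big(\int_{A_i}\psi^2f\Big)di .$$
Since $\tau\psi\le1$ and $\int_{A_i}\psi\le E(i)-\varepsilon$, we have $L\tau\le(1-\varepsilon)\tau$. Also $|Lf|\le C\|f\|_\infty\,\tau$ for some constant $C$. Hence $\sum_jL^j$ converges in norm, and $I-L$ has a positive inverse. By the implicit function theorem, the solution is smooth in $\lambda$.

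*Step 1: first derivatives.* Let
$$\alpha(i)\equiv-\frac{E'(i)}{E(i)}=\frac1{E(i)}\int_{A_i}\psi^2\tau' .$$
Differentiating the equation for precision gives $\tau'=\tau+L\tau'$, so $\tau'=(I-L)^{-1}\tau\ge\tau$. With $W\equiv1-E^\star$, it follows that $W'=\int_U\psi^2\tau'>0$ and
$$\alpha(i)\le\bar\alpha\equiv W'/E^\star .$$

*Step 2: second derivatives.* Differentiating again,
$$\tau''(u)=\int_{I_u}\Big[2\alpha+2\alpha^2-\frac{E''}E\Big]\frac{di}E,\qquad-E''(i)=\int_{A_i}\big(\psi^2\tau''-2\psi^3\tau'^2\big).$$
By the Cauchy–Schwarz inequality,
$$\alpha(i)^2E(i)^2\le\int_{A_i}\psi\int_{A_i}\psi^3\tau'^2\le E(i)\int_{A_i}\psi^3\tau'^2 .$$
Hence $2\alpha^2-E''/E\le E^{-1}\int_{A_i}\psi^2\tau''$, and so $\tau''\le2\bar\alpha\tau+L\tau''$. Applying the positive operator $(I-L)^{-1}$ gives $\tau''\le2\bar\alpha\tau'$.

*Step 3: curvature.* Since $\int_U\psi=E^\star-\varepsilon$, the Cauchy–Schwarz inequality gives $\int_U\psi^3\tau'^2\ge W'^2/(E^\star-\varepsilon)$. Therefore
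$$W''=\int_U\big(\psi^2\tau''-2\psi^3\tau'^2\big)\le2W'^2\Big(\frac1{E^\star}-\frac1{E^\star-\varepsilon}\Big)<0 .$$
Without post-prediction covariates, $W=\mathcal V$. ∎

**Proof of Proposition 1.** There are two noise levels, $E_A$ and $E_B$, and $\tau=n_1\mathbf 1_A/E_A+n_2\mathbf 1_B/E_B$. At $n_1=n_2=0$, the two equations for noise have identity Jacobian in $(E_A,E_B)$, so $\mathcal V$ extends smoothly to a neighborhood of the origin. To first order,
$$\frac1{E_A}=1+n_1Q(A)+n_2Q(A\cap B),\qquad\frac1{E_B}=1+n_2Q(B)+n_1Q(A\cap B).$$
Up to terms of third order, $\mathcal V=\int(\omega^2\tau-\omega^3\tau^2)$. The coefficient of $n_1n_2$ is therefore
$$Q(A\cap B)\big[Q(A)+Q(B)\big]-2\int_{A\cap B}\omega^3 .$$
This cross derivative is the limit of the ratio in the statement. Substituting $Q(A)+Q(B)=Q(A\triangle B)+2Q(A\cap B)$ gives the result. ∎
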